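# The Communication Complexity of Matrix-Parametrized Models: One Sufficient Factor per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiclass logistic regression and many related models, the parameters form a $J\times D$ matrix and the gradient on one sample is an outer product of two vectors. Sufficient factor broadcasting uses this structure to make a single update cheap to send. We determine what the structure is worth for the whole training problem. Suppose the losses are convex, the data are split arbitrarily among $P$ workers, and a pair of factors has at most $b\le J+D$ nonzero entries. We prove that training to a sufficiently small inverse-polynomial error takes $\tilde\Theta(JD(b+P))$ broadcast bits. The upper bound comes from a protocol that sends $O(JD\log(1/\epsilon))$ factor pairs and synchronizes a full matrix $O(\log(1/\epsilon))$ times, regardless of sample size, smoothness and conditioning. The lower bound holds for all randomized protocols, with arbitrary messages and any number of rounds. For multiclass logistic regression with $s$ nonzero features per sample, the complexity is $\tilde\Theta(JD(s+P))$.

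## 1. Introduction

A matrix-parametrized model (MPM) scores a feature vector $a\in\mathbb R^D$ by forming $Wa$, where $W$ is a $J\times D$ matrix. In multiclass logistic regression (MLR), $J$ is the number of classes. When both dimensions are large, moving copies of $W$ between machines becomes a major cost of training.

Xie et al. [1] observed that the gradient of an MPM on one sample has the form $ua^\top$. They called $u$ and $a$ *sufficient factors* (SFs) and proposed Sufficient Factor Broadcasting (SFB), in which workers exchange these vectors instead of matrices. One message then holds $J+D$ numbers rather than $JD$.

The total cost also depends on how many messages are needed. Stochastic gradient descent (SGD) uses about $1/\epsilon^2$ SF pairs to reach error $\epsilon$. Cutting-plane methods take only $O(JD\log(1/\epsilon))$ steps, but each step uses a gradient summed over all the data, which can have full rank. Their cost is quadratic in the number of parameters. This leaves two questions. Can the saving of SFB be kept all the way to an accurate solution? Could some other kind of message do better?

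We show that the saving can be kept, and that no protocol improves on it by more than logarithmic factors. Up to such factors, the cost of accurate training is

$$
(\text{number of parameters})\times(\text{size of one SF pair}+\text{number of workers}).
$$

For an $n\times n$ model on two workers, the answer is $\tilde\Theta(n^3)$ bits. To our knowledge, the best previous bounds for general convex losses and unrestricted sample size were $\tilde O(n^4)$ and $\tilde\Omega(n^2)$.

Our contributions are the following.

- We give a protocol that trains every convex MPM with $O(1)$ SF broadcasts per parameter per bit of accuracy (Theorem 1).
- We prove a matching lower bound, up to logarithms, for every matrix shape, factor size and number of workers (Theorem 2).
- We determine the complexity of MLR itself. It is linear in the number of classes and, for dense data, quadratic in the number of features (Theorem 3).

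Section 2 defines the problem. Sections 3 and 4 describe the protocol and its messages. Section 5 states the general bounds, and Section 6 treats MLR. Sections 7 and 8 discuss earlier work and open questions. The proofs are in the appendix.

## 2. Factor Size of Matrix-Parametrized Models

We study the convex case of the problem in [1], on a bounded domain:

$$
\textbf{(P)}\qquad F^*=\min_{\|W\|_F\le R}F(W),\qquad F(W)=f(W)+h(W),\qquad f(W)=\frac1N\sum_{i=1}^N f_i(Wa_i).
$$

Write $d=JD$, and let $\mathrm{nnz}$ count nonzero entries.

**Assumption 1.** (1) Each $f_i:\mathbb R^J\to\mathbb R$ is convex, and $\|a_i\|\le1$. (2) At every point of norm at most $R$, $f_i$ has a subgradient $u$ with $\|u\|\le G$ and $\mathrm{nnz}(u)+\mathrm{nnz}(a_i)\le b$. (3) The regularizer $h$ is closed, convex and finite somewhere on the ball.

We call $b$ the *factor size*. The choice $b=J+D$ imposes no sparsity. The regularizer may be, for example, an $\ell_1$ norm, a trace norm or the indicator of a convex set. An *$\epsilon$-solution* is a feasible $W$ with $F(W)\le F^*+\epsilon GR$.

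**Communication model:** Worker $p$ holds the pairs $(f_i,a_i)$ with $i\in S_p$, where $S_1,\dots,S_P$ is any partition of the samples. The regularizer and the numbers $J,D,N,P,b,G,R,\epsilon$ are public. Every message reaches all workers and is counted once. Local computation is free, and messages may be arbitrary measurable functions of what the sender knows. The output is determined by the transcript and the public coins.

Let $\mathcal C(J,D,P,b,\epsilon)$ be the least number of bits that suffices to output an $\epsilon$-solution with probability at least $2/3$ on every instance. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(dP/\epsilon)$.

**Normalization:** For the upper bound, rescale so that $G=R=1$. Subtract constants so that $f_i(0)=0$ and $h$ has minimum $0$ on the ball. Then $|f|\le1$ on the ball, so every minimizer lies in the public compact convex set

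$$
\mathcal K=\{W:\|W\|_F\le1,\ h(W)\le2\}.
$$

On this set $F-F^*\le4$. Volumes and subgradients of $h$ are taken within the affine hull of $\mathcal K$.

## 3. Anchored Factor Broadcasting

Our protocol, Anchored Factor Broadcasting (AFB), maintains a public distribution over candidate matrices. In each round it splits the cutting plane at the mean into $N+1$ pieces, samples one piece, and uses it to reweight the distribution.

Fix a number of stages $L\ge1$ and a tolerance $\xi=2^{-L}/d$. Let $\gamma>0$ be the absolute constant of Lemma 1 in Appendix A, and put

$$
\psi(t)=t+\tfrac12\max(t,0)=\tfrac54t+\tfrac14|t|.
$$

**Tangents:** For $W\in\mathcal K$, let $\tau_i^W$ be a rounded tangent to the $i$-th loss. It is an affine function with

$$
\tau_i^W(Y)\le f_i(Ya_i)\quad(Y\in\mathcal K),\qquad \tau_i^W(W)\ge f_i(Wa_i)-\xi. \tag{1}
$$

Write $\bar\tau^W=\frac1N\sum_i\tau_i^W$, and let $\tau_h^W$ be an exact tangent to $h$, chosen by a public rule. To *synchronize* at $V$, the workers broadcast their shares of $\bar\tau^V$. They obtain a public affine function $\ell$ with

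$$
\bar\tau^V-\xi\le\ell\le\bar\tau^V\quad\text{on }\mathcal K. \tag{2}
$$

**State:** All workers hold a distribution $\mu$, an anchor $V$ and a scale $\theta$. Initially $\mu$ is uniform on $\mathcal K$, $V$ is its mean, and $\theta=1/d$. The workers begin by synchronizing at $V$.

**One round:**

1. Let $W$ be the mean of $\mu$. The workers broadcast their shares of the loss and obtain a number $v\in[F(W),F(W)+\xi]$.
2. Define affine functions and weights by
$$
\rho_0=\ell+\tau_h^W-v,\quad\lambda_0=1;\qquad \rho_i=\tau_i^W-\tau_i^V,\quad\lambda_i=\frac1N\quad(1\le i\le N).
$$
Set $n_i=1+\lfloor\mathbb E_\mu|\rho_i|/\theta\rfloor$. The workers agree on a number $Z$ with
$$
1+\sum_{i=0}^N\lambda_in_i\le Z\le2+\sum_{i=0}^N\lambda_in_i. \tag{3}
$$
3. Exactly one of the following occurs.
   - With probability $\lambda_in_i/Z$, index $i$ is drawn. If $i\ge1$, its owner broadcasts $\rho_i$ and $n_i$. Everyone multiplies the density of $\mu$ by $\exp\bigl(-\gamma\psi(\rho_i/(\theta n_i))\bigr)$ and renormalizes.
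   - With probability $1/Z$, the stage ends. The workers set $V\leftarrow W$ and $\theta\leftarrow\theta/2$, and synchronize at $V$.
   - Otherwise nothing changes.

The output is the anchor after $L$ stages. Since $\psi$ is finite and convex, $\mu$ stays log-concave with positive density on $\mathcal K$. Its mean therefore lies in the relative interior, where $\tau_h^W$ exists.

**Why one piece is enough:** The weighted sum of the pieces is the usual cutting plane, up to rounding. Their positive parts at the optimum are bounded by the error of the anchor's tangents there. If the pieces are large under $\mu$, the extra penalty on positive values moves mass toward the optimum. If they are small, the stage is likely to end and produce a new anchor.

## 4. Anchored Factor Broadcasting: A Finite-Precision Implementation

A *word* has $O(L+\log(dP))$ bits.

### 4.1 Messages

An exact tangent has the form $Y\mapsto u^\top Ya_i+c$ with $|c|\le2$. Round the coordinates of $u$ and $a_i$ toward zero, with Euclidean error at most $\xi/8$ in each vector. Use the same rounding $\hat a_i$ every time. Then lower $c$ to a grid point by an amount between $\xi/4$ and $\xi/2$. The result satisfies (1), and $|\tau_i^W|\le4$ on $\mathcal K$.

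The slope of $\rho_i$ is $(\hat u^W-\hat u^V)\hat a_i^\top$. Thus step 3 sends one SF pair and two scalars, which fit in $O(b)$ words.

For (2), each worker rounds its share in the same way with tolerance $\xi/P$, using $d+1$ words. For step 1, it rounds its share of the loss up to a multiple of $\xi/P$.

### 4.2 Drawing a Sample

Worker $p$ announces $z_p$, which is $\frac1N\sum_{i\in S_p}n_i$ rounded up to a multiple of $1/P$. This takes one word, because $n_i\le1+8/\xi$ for $i\ge1$. Then $Z=1+n_0+\sum_pz_p$ satisfies (3).

Worker 1 draws among the end of the stage, index 0 and the workers, with weights $1,n_0,z_1,\dots,z_P$, and announces the result. A selected worker $p$ draws $i\in S_p$ with probability $n_i/(Nz_p)$ and passes otherwise.

A round therefore costs $O(b+P)$ words, and a synchronization costs $O(Pd)$ words. Neither cost depends on $N$.

### 4.3 Sparse Topologies

On a connected network with two-way links, AFB can run along a spanning tree. Sums move toward the root, the draw descends according to subtree weights, and the chosen pair is relayed to everyone. Each link carries $O(b)$ words per round and $O(d)$ words per synchronization. All workers keep identical states, and the total traffic is linear in $P$.

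## 5. Cost Analysis and Theory

### 5.1 Cost Analysis

The table compares the total communication needed for an $\epsilon$-solution, omitting logarithmic factors.

| Method | Broadcast bits |
|---|---|
| SGD, one SF pair per step | $b/\epsilon^2$ |
| Cutting planes with full gradient matrices | $P(JD)^2$ |
| Cutting planes with one extra variable per sample | $(N+JD)(b+P)$ |
| **AFB** | $JD(b+P)$ |
| **Lower bound at high accuracy, any protocol** | $JD(b+P)$ |

SGD remains cheaper for coarse accuracy. At high accuracy and with $P\le b$, the optimal cost is that of about one SF pair per parameter. With $P\ge b$, it is that of a polylogarithmic number of full synchronizations.

### 5.2 Convergence Analysis

**Theorem 1.** *Under Assumption 1, AFB with $L$ stages performs $L+1$ synchronizations. For an absolute constant $C$, its number of rounds $T$ and its output $V$ satisfy*

$$
\mathbb E\,T\le C\,JD\,L,\qquad \mathbb E\,F(V)-F^*\le C\,L\,2^{-L}GR.
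$$

*Each round broadcasts at most one SF pair. Consequently, for $0<\epsilon\le1/2$,*

$$
\mathcal C(J,D,P,b,\epsilon)=O\Bigl(JD\,(b+P)\log\frac1\epsilon\,\log\frac{JDP}{\epsilon}\Bigr).
$$

In other words, one well-chosen sample per round gives the same iteration count, up to a constant, as the center-of-gravity method with full gradients. The result needs no similarity between the workers' data.

### 5.3 Lower Bound

**Theorem 2.** *There is an absolute constant $C$ such that, for all $J,D\ge1$, $P\ge2$, $2\le b\le J+D$ and $\epsilon\le(JDP)^{-C}$,*

$$
\mathcal C(J,D,P,b,\epsilon)=\Omega\Bigl(JD\Bigl(\frac b{\log b}+P\log\frac1\epsilon\Bigr)\Bigr).
$$

*This holds even when $h=0$ and every loss has the form $(u_i^\top Wa_i-c_i)^2$.*

The first term is the difficult one. It can far exceed the length of the answer, so it cannot follow from counting possible outputs.

We lay a long cycle of linear equations through the entries of $W$. Two workers hold alternate links of the cycle, each a random orthogonal matrix of order $\Theta(b)$. Solving the equations reveals an entry of the resolvent of their product $Q$. That entry has inverse-polynomial correlation with a high-order coefficient of the characteristic polynomial of $Q$. We show that the output of any cheap protocol has exponentially small correlation with this coefficient.

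## 6. Multiclass Logistic Regression

MLR has losses $f_i(z)=\ln\sum_je^{z_j}-z_{y_i}$ and $G=\sqrt2$. Its gradient factor $u$ is dense, which suggests a cost quadratic in the number of classes. In fact only the features count toward the factor size.

**Theorem 3.** *Consider MLR with $J\ge2$ classes, $P\ge2$ workers and at most $s$ nonzero features per sample, where $1\le s\le D$. There is an absolute constant $C$ such that, for $\epsilon\le(JDP)^{-C}$, its communication complexity is*

$$
\Omega\Bigl(JD\Bigl(\frac s{\log(2s)}+P\log\frac1\epsilon\Bigr)\Bigr)
\qquad\text{and}\qquad
O\Bigl(JD\,(s+P)\log^2\frac1\epsilon\Bigr).
$$

*The upper bound allows any $R$ and any regularizer satisfying Assumption 1. The lower bound uses $h=0$ and $R\le(JD)^{O(1)}$.*

This separates softmax from squared loss. Multi-output least squares can be solved by exchanging second moments, at a cost of $\tilde O(P(D^2+JD))$ bits. With two workers and $J=D=n$, that is $\tilde O(n^2)$, whereas dense MLR needs $\tilde\Theta(n^3)$.

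## 7. Related Works

**Compressed updates:** Xie et al. [1] analyze the cost per iteration of SFB and its convergence under bounded delay, including for nonconvex losses. Later methods use low-rank approximations [2] or shared random projections [3]. Their guarantees are polynomial in the inverse accuracy or in a condition number.

**High-accuracy protocols:** Cutting planes were used for communication in [4], and with short constraints in [5, 6]. A single violated constraint gives a valid cut, but a single term of a sum generally does not. The bounds for decomposable sums in [7, 8] grow with the number of terms. For well-conditioned linear programs, interior-point methods use $\tilde O(Pd^{3/2}+d^2)$ bits even without free broadcast [8]. Refinements for sparse programs and flows retain a $d^{3/2}$ term [9, 10]. These results do not cover general convex losses.

AFB builds on the center-of-gravity method [11] and continuous exponential weights [12]. The anchor comes from variance-reduced SGD [13], and its random renewal from the loopless variant [14]. Truncating a tangent at a known lower bound is the idea of the truncated models in [15].

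**Lower bounds:** Tsitsiklis and Luo [4] left a gap between linear and quadratic dependence on dimension in two-party convex optimization. The bounds in [16] are also nearly linear in dimension. Quadratic bounds were known for exact linear systems, which can be exponentially ill-conditioned [5], and for one-pass algorithms [17]. The boundary case $D=1$ of Theorem 2 closes the dimension gap of [4] up to logarithms. The matrix case needs more, because each constraint has only $b$ free coefficients.

Recent oracle lower bounds [18, 19] prompted us to look for a determinantal test function, but they concern specific types of query. We use the rectangle method [20], with interleaved products as in [21]. Inequality (7) is a form of Yang's bound for paired fermions [22], and the comparison that follows it is standard Gaussian decoupling. The term proportional to $P$ is elementary; see [23] for related bounds.

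## 8. Conclusions and Future Works

Accurate training of a convex MPM costs $\tilde\Theta(JD(b+P))$ broadcast bits. Sufficient factors, together with scalars and a few full synchronizations, attain this cost.

These results concern communication only. AFB evaluates integrals against log-concave distributions and uses $O(JD\log(1/\epsilon))$ rounds, and we make no claim about its practical speed. It remains open to reduce the number of rounds at the same bit cost, to remove the logarithmic gaps, and to treat intermediate accuracies. When every recipient of a message is charged separately, our bounds also leave a gap of up to a factor $P$.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *There is an absolute $\gamma>0$ such that, for every log-concave probability measure $\mu$ and every affine $r$ with $\mathbb E_\mu|r|\le1$,*

$$
\ln\mathbb E_\mu e^{-\gamma\psi(r)}\le\gamma\bigl(\tfrac18-\mathbb E_\mu\psi(r)\bigr).
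$$

*Proof.* Borell's lemma [24] says that if a symmetric convex set has mass at least $2/3$ under a log-concave law, then the complement of its dilation by $t\ge1$ has mass at most $2^{-t/2}$. The law of $r$ is log-concave and gives $[-3,3]$ mass at least $2/3$. Hence $\mu(|r|>3t)\le2^{-t/2}$ for $t\ge1$.

Since $|\psi(r)|\le\frac32|r|$, it follows that $\mathbb E_\mu[\psi(r)^2e^{\gamma|\psi(r)|}]\le C_1$ for all sufficiently small $\gamma$, with $C_1$ absolute. Now use $\ln y\le y-1$ and $e^{-x}\le1-x+x^2e^{|x|}$, and take $\gamma\le1/(8C_1)$. ∎

**The potential.** Write $e(Y)=F(Y)-F^*$ and fix a minimizer $W^*$. Let $\nu$ be uniform on $W^*+2^{-L}(\mathcal K-W^*)$. By convexity, $\bar e:=\mathbb E_\nu e\le4\cdot2^{-L}$. Define

$$
\Delta(V)=e(V)+\mathbb E_\nu[f-\bar\tau^V],\qquad
\Phi=\frac{\mathrm{KL}(\nu\|\mu)}{\gamma}+\frac{\Delta(V)}{2\theta}.
$$

By (1) and the bound $|\tau_i^V|\le4$, we have $0\le e(V)\le\Delta(V)\le9$. Thus $\Phi\ge0$, and its initial value satisfies $\Phi_0\le dL/\gamma+5d$.

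**The pieces.** Condition on the state at the start of a round. All sums below run over $0\le i\le N$. Put

$$
\rho=\sum\lambda_i\rho_i=\bar\tau^W+\tau_h^W-v+(\ell-\bar\tau^V),\qquad
\alpha=\frac1\theta\sum\lambda_i\mathbb E_\mu|\rho_i|.
$$

Since $\sum\lambda_i=2$, we have $\sum\lambda_in_i\le\alpha+2$ and $Z\le\alpha+4$.

By (1), (2) and the choice of $v$, we have $\mathbb E_\mu\rho=\rho(W)\ge-3\xi\ge-3\theta$. The second formula for $\psi$ gives

$$
\frac1\theta\sum\lambda_i\mathbb E_\mu\psi(\rho_i)\ge\frac\alpha4-\frac{15}4. \tag{4}
$$

For every $Y\in\mathcal K$,

$$
\begin{aligned}
\rho(Y)&\le\bar\tau^W(Y)+h(Y)-F(W),\\
\rho_0(Y)&\le e(Y),\\
\rho_i(Y)&\le f_i(Ya_i)-\tau_i^V(Y)\qquad(i\ge1).
\end{aligned}
$$

The first line gives $\mathbb E_\nu\rho\le\bar e-\Delta(W)$. The other two right-hand sides are nonnegative, so $\sum\lambda_i\mathbb E_\nu\max(\rho_i,0)\le\bar e+\Delta(V)$. The first formula for $\psi$ now gives

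$$
\sum\lambda_i\mathbb E_\nu\psi(\rho_i)\le\tfrac32\bar e-\Delta(W)+\tfrac12\Delta(V). \tag{5}
$$

**One round.** Suppose index $i$ is drawn, and let $r_i=\rho_i/(\theta n_i)$. Then $\mathbb E_\mu|r_i|\le1$. By Lemma 1, the potential changes by

$$
\mathbb E_\nu\psi(r_i)+\gamma^{-1}\ln\mathbb E_\mu e^{-\gamma\psi(r_i)}
\le\mathbb E_\nu\psi(r_i)-\mathbb E_\mu\psi(r_i)+\tfrac18.
$$

If the stage ends, the potential changes by $\Delta(W)/\theta-\Delta(V)/(2\theta)$.

Weight these changes by their probabilities, and use $n_i\psi(r_i)=\psi(\rho_i)/\theta$ together with (4) and (5). The terms containing $\Delta$ cancel. Writing $\Phi'$ for the new potential, we get

$$
Z\,\mathbb E[\Phi'-\Phi]
\le\frac{3\bar e}{2\theta}-\frac\alpha4+\frac{15}4+\frac{\alpha+2}8
\le\frac{3\bar e}{2\theta}+5-\frac Z8.
$$

Therefore

$$
\mathbb E[\Phi'-\Phi]\le-\frac18+\frac1Z\Bigl(5+\frac{3\bar e}{2\theta}\Bigr). \tag{6}
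$$

**Summation.** The factor $1/Z$ is the conditional probability that the stage ends. Each scale $2^{-l}/d$, for $0\le l<L$, ends at most once. So the last term of (6) has expected total at most

$$
\sum_{l<L}\bigl(5+\tfrac32\bar e\,d\,2^l\bigr)\le5L+6d.
$$

Sum (6) over the first $\min(t,T)$ rounds, which have finitely many possible histories, and let $t\to\infty$. Since $\Phi\ge0$, we first get $\mathbb ET<\infty$. Fatou's lemma then gives

$$
\mathbb E\,\Phi_T+\tfrac18\mathbb E\,T\le\Phi_0+5L+6d=O(dL).
$$

At termination $\theta=2^{-L}/d$, so $\Phi_T\ge d\,2^{L-1}e(V)$. This proves both expectation bounds.

Finally, choose $L=O(\log(1/\epsilon))$ with $CL2^{-L}\le\epsilon/10$, and abort after $10CdL$ rounds. By Markov's inequality, the protocol succeeds with probability at least $4/5$. Section 4 gives the bit count. ∎

## Appendix B. Proof of Theorem 2

Let $n$ exceed a sufficiently large absolute constant $n_0$, and put $k=\lfloor e^{-15}n\rfloor\ge2$. For an $n\times n$ matrix $X$, let $\Lambda(X)$ be the matrix of its $k\times k$ minors, indexed by pairs of $k$-subsets. The Cauchy–Binet formula says that $\Lambda(XY)=\Lambda(X)\Lambda(Y)$. Our test function is

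$$
\chi(X)=\operatorname{tr}\Lambda(X).
$$

We write $|\cdot|$ for the Euclidean norm of an array and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. A *Haar matrix* is a uniformly distributed element of the orthogonal group $O(n)$.

### B.1 Two Properties of Minors

**Lemma 2.** *For independent Haar matrices $A_1,\dots,A_m$ and any real array $H$,*

$$
\bigl\|\langle H,\Lambda(A_1)\otimes\dots\otimes\Lambda(A_m)\rangle\bigr\|_k\le e^{-2km}|H|.
$$

*Proof.* We treat Gaussian matrices first, then one Haar matrix, then several.

*Step 1: one contraction.* Let $T(i_1,\dots,i_j;l_1,\dots,l_j)$ be antisymmetric in the $i$ indices and, separately, in the $l$ indices. Let $T[X]$ be the array obtained by multiplying by $X_{i_1l_1}$ and summing over $i_1,l_1$. It has the same antisymmetry in the remaining indices. We claim that

$$
|T[X]|\le j^{-1/2}|X|\,|T|. \tag{7}
$$

After separate orthogonal changes of basis for the two kinds of index, we may assume that $X$ is diagonal. By Cauchy–Schwarz, $|T[X]|^2$ is at most $|X|^2$ times the sum of the squared entries of $T$ with $i_1=l_1$. By antisymmetry, the sums over $i_1=l_t$ are equal for $t=1,\dots,j$. A nonzero entry belongs to at most one of these sums, because its $l$ indices are distinct. This proves (7).

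*Step 2: Gaussian matrices.* Let $\Gamma$ have independent standard normal entries. The Maurey–Pisier inequality [25] implies $\|\phi(\Gamma)-\mathbb E\phi(\Gamma)\|_k\le2\sqrt k$ for every 1-Lipschitz $\phi$. Since $\mathbb E|T[\Gamma]|^2=|T|^2$, inequality (7) gives

$$
\bigl\|\,|T[\Gamma]|\,\bigr\|_k\le\bigl(1+2\sqrt{k/j}\bigr)|T|.
$$

Start with $j=k$ and apply this successively to independent copies $\Gamma_1,\dots,\Gamma_k$, conditioning on the earlier ones. Using $\sum_{j\le k}j^{-1/2}\le2\sqrt k$, we obtain

$$
\|T[\Gamma_1]\cdots[\Gamma_k]\|_k\le e^{4k}|T|.
$$

Given $H$ indexed by pairs of $k$-subsets, extend it antisymmetrically and divide by $k!$ to get $T$. Then $|T|=|H|$ and $T[X]\cdots[X]=\langle H,\Lambda(X)\rangle$.

Put $\Gamma=k^{-1/2}\sum_t\Gamma_t$. Every nonzero term of the contraction uses $k$ distinct matrix positions, and different positions are conditionally independent given $\Gamma$. Hence

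$$
\mathbb E\bigl[T[\Gamma_1]\cdots[\Gamma_k]\bigm|\Gamma\bigr]=k^{-k/2}\langle H,\Lambda(\Gamma)\rangle.
$$

Jensen's inequality gives $\|\langle H,\Lambda(\Gamma)\rangle\|_k\le(e^8k)^{k/2}|H|$.

*Step 3: one Haar matrix.* In the polar decomposition $\Gamma=AS$, the matrix $A$ is Haar and independent of $S=(\Gamma^\top\Gamma)^{1/2}$. The law of $S$ is invariant under conjugation by signed permutations, so $\mathbb E\Lambda(S)=\beta I$ for a scalar $\beta$. By the arithmetic–geometric mean inequality and Jensen's inequality,

$$
\beta=\binom nk^{-1}\mathbb E\chi(S)\ge\mathbb E(\det S)^{k/n}\ge\exp\Bigl(\frac kn\,\mathbb E\ln|\det\Gamma|\Bigr).
$$

By Gram–Schmidt, $(\det\Gamma)^2$ is a product of chi-square variables with $1,\dots,n$ degrees of freedom. The expected logarithm of a squared standard normal is $-1.27\ldots>\ln(1/4)$. By concavity, the $j$-th factor therefore has expected logarithm at least $\ln(j/4)$. Since $n!\ge(n/e)^n$, we get $\beta\ge(n/4e)^{k/2}$.

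Now $\mathbb E[\Lambda(\Gamma)\mid A]=\beta\Lambda(A)$, so another use of Jensen's inequality yields

$$
\|\langle H,\Lambda(A)\rangle\|_k\le(4e^9k/n)^{k/2}|H|\le e^{-2k}|H|.
$$

*Step 4: several matrices.* Write the expression in the lemma as $\sum_\omega Y_\omega\Lambda(A_1)_\omega$, where the $Y_\omega$ depend on $A_2,\dots,A_m$. Apply Step 3 conditionally, and then the triangle inequality in $L^{k/2}$. The norm is at most

$$
e^{-2k}\Bigl\|\bigl(\textstyle\sum_\omega Y_\omega^2\bigr)^{1/2}\Bigr\|_k
\le e^{-2k}\bigl(\textstyle\sum_\omega\|Y_\omega\|_k^2\bigr)^{1/2}.
$$

Induction on $m$ completes the proof. ∎

**Lemma 3.** *If $Q$ is Haar, then $\mathbb E\chi(Q)^2=1$. Moreover, there is a complex $z$ with $|z|=1-1/n$ such that $g(Q)=\bigl((I-zQ)^{-1}\bigr)_{11}$ satisfies*

$$
|\mathbb E[\chi(Q)g(Q)]|\ge\frac1{2n}.
$$

*Proof.* Write $M_S$ for the principal minor of $Q$ on the $k$-subset $S$. Changing the sign of a row preserves the law of $Q$, so distinct principal minors are orthogonal in $L^2$. The matrix $\Lambda(Q)$ is orthogonal, and its entries have equal second moments by permutation symmetry. Thus $\mathbb EM_S^2=\binom nk^{-1}$ and $\mathbb E\chi(Q)^2=1$.

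Next, expand

$$
(Q^k)_{11}=\sum_{i_2,\dots,i_k}Q_{1i_2}Q_{i_2i_3}\cdots Q_{i_k1}.
$$

By row sign changes, a term is orthogonal to $M_S$ unless $1,i_2,\dots,i_k$ enumerate $S$. In that case it is one of the $k!$ monomials of $M_S$, where it occurs with sign $(-1)^{k-1}$.

Permuting the columns in $S$ shows that all signed monomials of $M_S$ have the same inner product with $M_S$. This common value is $\mathbb EM_S^2/k!=(n-k)!/n!$. There are $(n-1)!/(n-k)!$ terms with distinct indices, so

$$
\mathbb E[\chi(Q)(Q^k)_{11}]=\frac{(-1)^{k-1}}n.
$$

This is the coefficient of $z^k$ in $\mathbb E[\chi(Q)g(Q)]$, which is analytic for $|z|<1$. By Cauchy's estimate, the maximum modulus on $|z|=1-1/n$ is at least $(1-1/n)^k/n\ge1/(2n)$. ∎

Fix this $z$. It depends only on $n$, and $|g|\le n$.

### B.2 An Interleaved Resolvent

**Lemma 4.** *Suppose Alice holds $A_1,\dots,A_m\in O(n)$ and Bob holds $B_1,\dots,B_m\in O(n)$. Let $Q=B_mA_m\cdots B_1A_1$. Any protocol that estimates $g(Q)$ within $1/(8n)$, with probability at least $2/3$ on every input, uses $\Omega(mn^2/\log n)$ bits.*

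*Proof.* Repeat the protocol $O(\log n)$ times. Take the medians of the real and imaginary parts, and project the result onto the disc of radius $n$. The estimate $\hat g$ is within $\sqrt2/(8n)$ of $g$, except with probability at most $1/(128n^4)$. Hence $\mathbb E|\hat g-g|^2\le1/(16n^2)$.

Let the inputs be independent Haar matrices, and fix the coins so that this mean-square bound still holds. Let $c$ be the cost of the resulting deterministic protocol. The product $Q$ is Haar, so Lemma 3 and Cauchy–Schwarz give

$$
|\mathbb E[\hat g\,\chi(Q)]|\ge\frac1{4n}. \tag{8}
$$

For a set $\mathcal A$ of Alice's inputs, Lemma 2 and Hölder's inequality give

$$
\Bigl|\mathbb E\bigl[\mathbf 1_{\mathcal A}\textstyle\bigotimes_t\Lambda(A_t)\bigr]\Bigr|\le\Pr(\mathcal A)^{1-1/k}e^{-2km}.
$$

The same holds for a set $\mathcal B$ of Bob's inputs. With $I_{m+1}=I_1$, the Cauchy–Binet formula reads

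$$
\chi(Q)=\sum_{I_1,I_1',\dots,I_m,I_m'}\ \prod_t\Lambda(A_t)_{I_t'I_t}\ \prod_t\Lambda(B_t)_{I_{t+1}I_t'}.
$$

Because the players alternate, this sum uses each entry of $\bigotimes_t\Lambda(A_t)$ exactly once, and each entry of $\bigotimes_t\Lambda(B_t)$ exactly once. By independence and Cauchy–Schwarz,

$$
|\mathbb E[\mathbf 1_{\mathcal A\times\mathcal B}\,\chi(Q)]|\le\Pr(\mathcal A\times\mathcal B)^{1-1/k}e^{-4km}.
$$

The protocol partitions the inputs into at most $2^c$ such rectangles, and $\hat g$ is constant on each. Summing over them and using concavity gives

$$
|\mathbb E[\hat g\,\chi(Q)]|\le n\,2^{c/k}e^{-4km}.
$$

Together with (8), this yields $c\ln2\ge k\bigl(4km-\ln(4n^2)\bigr)\ge3k^2m$ for large $n_0$. Divide by the number of repetitions. ∎

### B.3 Placing the Product in a Matrix

**Lemma 5.** *Let $J'\ge6n$, $D'\ge1$ and $d\ge J'D'$. There is a family of linear systems in an unknown $J'\times D'$ matrix $X$, with a fixed number of at most $d$ equations divided between Alice and Bob, that has the following properties.*

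1. *Each equation either has the form $X_{jl}-X_{jl'}=c$, or involves a single column through a coefficient vector with at most $2n+1$ nonzeros and norm at most $\sqrt2$. Every right-hand side $c$ is $0$ or $1$.*
2. *Each system has a solution with $\|X\|_F\le d$.*
3. *Finding an $X$ whose residuals are all at most $d^{-4}$ in absolute value, with probability at least $2/3$, takes $\Omega(J'D'n/\log n)$ bits.*

*Proof.* Let $q\ge3$ be the largest odd integer with $2nq\le J'$. Use one column if $D'=1$, and otherwise the largest possible even number of columns. Cut the first $2nq$ entries of each column used into $q$ cells, and view each cell as a vector in $\mathbb C^n$.

Visit the cells by going down the first column, up the second, and so on. Call them $x_0,\dots,x_{M-1}$. Consecutive cells occupy either the same column or the same rows, and so do the last and the first. The number of steps within columns along this path is an even number $2m=\Omega(J'D'/n)$. Impose the equations

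$$
x_t=U_tx_{t-1}\quad(1\le t<M),\qquad x_0=x_{M-1}+e_1.
$$

For steps between columns, $U_t=I$. The steps within columns use, in order, $zA_1,B_1,A_2,B_2,\dots,A_m,B_m$. Bob holds the equations containing his matrices, and Alice holds the rest. Taking real and imaginary parts gives property 1.

The solution has $x_0=(I-zQ)^{-1}e_1$, whose first coordinate is $g(Q)$. Every cell has norm at most $n$. Setting the unused entries to zero gives $\|X\|_F\le n\sqrt M\le d$, which is property 2.

Now suppose that all scalar residuals are at most $d^{-4}$. The $U_t$ are contractions, so $|(I-zQ)x_0-e_1|\le M\sqrt{2n}\,d^{-4}\le d^{-3}$. Hence the first coordinate of $x_0$ is within $nd^{-3}\le1/(8n)$ of $g(Q)$. Lemma 4 gives property 3. ∎

### B.4 Many Workers

**Lemma 6.** *If each of $P$ workers holds a vector in $\{0,\dots,K-1\}^r$, then outputting their sum with probability at least $2/3$ takes at least $Pr\log_2K-2$ bits.*

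*Proof.* Fix the coins so that the success probability on uniform inputs is at least $2/3$. Each transcript corresponds to a product set of inputs. If this set is not a singleton, some worker has at least two possible inputs. Given the other workers' inputs, at most one of them makes the output correct. So the success probability on such a set is at most $1/2$.

Singletons must therefore cover at least a third of the $K^{Pr}$ inputs, and each needs its own transcript. ∎

### B.5 Completing the Proof

It suffices to prove the two terms separately.

**The term $PJD\log(1/\epsilon)$.** Take $K=\lfloor\epsilon^{-1/4}\rfloor$. For each entry $(j,l)$, give worker $p$ an integer $c_{pjl}\in\{0,\dots,K-1\}$ and the loss $(W_{jl}-c_{pjl}/K)^2$. The factor size is 2. Take $R=\sqrt d$ and $G=4\sqrt d$.

The minimizer has entries $W^*_{jl}=\sum_pc_{pjl}/(PK)$, and $F(W)-F^*=\|W-W^*\|_F^2/d$. An $\epsilon$-solution is therefore within $2d\sqrt\epsilon$ of $W^*$. For large $C$ this is less than $1/(2PK)$, so the solution determines all the sums. Lemma 6 gives the bound.

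**The term $JDb/\log b$.** If $b$ is at most an absolute constant, the preceding bound already implies this one. Otherwise put $n=\lfloor b/12\rfloor>n_0$, so that $\max(J,D)\ge6n$. Apply Lemma 5 with $X=W$ if $J\ge D$, and with $X=W^\top$ otherwise. Only two workers receive data, and Alice can simulate the others.

Each equation has the form $u^\top Wa=c$, with $\|u\|,\|a\|\le\sqrt2$ and $\mathrm{nnz}(u)+\mathrm{nnz}(a)\le2n+2\le b$. Give its owner the feature vector $a/2$ and the loss $y\mapsto(u^\top y-c/2)^2$. Take $R=d$ and $G=6d$.

Then $F^*=0$ and $N\le d$. Every squared residual of an $\epsilon$-solution is at most $4N\epsilon GR\le24d^3\epsilon$, which is at most $d^{-8}$ for large $C$. Lemma 5 completes the proof. ∎

## Appendix C. Proof of Theorem 3

Number the classes $0,\dots,J-1$.

**Upper bound.** For independent standard Gumbel variables $\eta_j$, the classical Gumbel-max identity gives

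$$
\ln\sum_je^{z_j}=\ln J+\mathbb E\Bigl[\max_j(z_j+\eta_j)-\max_j\eta_j\Bigr].
$$

The function inside the expectation is 1-Lipschitz and vanishes at $z=0$. Apply the law of large numbers on a finite net of the ball $\|z\|\le R$. This gives a finite list of vectors $\eta$ whose average approximates the expectation within $\epsilon GR/4$ on the whole ball. The list can be fixed in advance.

Replace each sample by one copy for each $\eta$ in the list, with loss $\max_j(z_j+\eta_j)-z_{y_i}$. This loss always has a subgradient of the form $e_j-e_{y_i}$, so the new instance has factor size $s+2$. An $\epsilon/2$-solution of it is an $\epsilon$-solution of MLR. Theorem 1 gives the claimed bound, since its cost does not depend on the number of samples.

For the lower bounds, call samples with a common feature vector a *group*. The average loss of a group is the entropy of its label distribution plus the KL divergence from that distribution to the softmax prediction. By Pinsker's inequality, a divergence of at most $\delta$ makes each predicted probability accurate to $\sqrt\delta$.

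**The term $PJD\log(1/\epsilon)$.** Use integers $c_{pjl}$ as in B.5, for $1\le j<J$. For each feature vector $e_l$, give worker $p$ exactly $K$ samples of class 0 and $K+c_{pjl}$ samples of class $j$. Pad each shard to $2Kd$ samples with zero feature vectors, which have constant loss. A minimizer is

$$
W_{0l}=0,\qquad W_{jl}=\ln\Bigl(1+\frac{\sum_pc_{pjl}}{PK}\Bigr),
$$

so we may take $R=\sqrt d$.

The group with feature vector $e_l$ has weight at least $1/(2D)$, and each of its labels has frequency at least $1/(2J)$. An $\epsilon$-solution therefore determines each optimal difference $W_{jl}-W_{0l}$ within $O(J\sqrt{D\epsilon R})$. Different sums give differences at least $1/(2PK)$ apart. For large $C$ the sums can be recovered, and Lemma 6 applies with $r=(J-1)D$.

**The term $JDs/\log(2s)$.** As before, we may assume that $s$ exceeds a large constant. Put $n=\lfloor s/12\rfloor$ and reserve five features. Let $w_j\in\mathbb R^{D-5}$ be the weights of class $j$ on the other features. Apply Lemma 5 with $J'=D-5$ and $D'=J-1$, taking the $j$-th column of $X$ to be $(w_j-w_0)/\ln2$. Every equation then has the form

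$$
\langle w_j-w_{j'},a\rangle=c\ln2,\qquad c\in\{0,1\}.
$$

Let $p_{jj'}\in\mathbb R^5$ be the coefficient vector of the polynomial $-(t-j)^2(t-j')^2$. Give the owner of the equation two groups of six samples:

- One has feature vector $(a,p_{jj'})$, with labels $j$ and $j'$ in the ratio $2^c:1$.
- The other has feature vector $(0,p_{jj'})$, with labels $j$ and $j'$ in the ratio $1:1$.

These vectors have at most $2n+6\le s$ nonzeros and norm at most $2J^4$. Dividing the features by $2J^4$ and multiplying the weights by the same factor restores Assumption 1. This changes $R$ only polynomially, so we work without that scaling.

Take $w_0=0$, and take the other $w_j$ from the solution in Lemma 5. Give class $t$ the reserved weights $6d(1,t,t^2,t^3,t^4)$. The resulting matrix has norm bounded by a fixed polynomial in $d$, and we let $R$ be that bound.

In a group for the pair $j,j'$, the reserved features leave those two scores unchanged and lower every other score by at least $6d$. The remaining features contribute at most $d$ in absolute value to any score. So this matrix gives $j$ and $j'$ the correct odds, and every group has divergence at most $Je^{-4d}\le e^{-d}$.

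There are at most $2d$ groups, all of equal weight. At any $\epsilon$-solution, each group therefore has divergence at most $2d(e^{-d}+\epsilon GR)\le d^{-10}$, for large $d$ and $C$. By Pinsker's inequality, the difference between the scores of $j$ and $j'$ is within $O(d^{-5})$ of its target in both groups.

Subtracting these two differences cancels the reserved features. Every equation of Lemma 5 thus has residual $O(d^{-5})$, which is at most $d^{-4}$ for large $d$. The lemma gives the required $\Omega(JDs/\log(2s))$ bits. ∎
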